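# Parallel Boosting at a Cubic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BOOM algorithm minimizes a smooth convex loss with a 1-norm penalty. After $t$ parallel steps its error is of order $\kappa/t^2$, where $\kappa$ is the largest number of features in an example. We give an algorithm of depth $\tilde O(t)$ whose error is also at most $R^2/t^3$, with no factor $\kappa$. Here $R$ is the 1-norm of the solution, weighted by the square roots of the coordinate curvatures. The algorithm needs no knowledge of the solution. Its work per step is nearly linear when the faster rate is applied only to sufficiently rare features. We also show that $R^2/t^3$ is optimal, up to logarithmic factors, among all methods that evaluate polynomially many gradients in each step.

**Keywords:** accelerated gradient, parallel optimization, boosting, randomized smoothing.

## 1 Introduction

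Learning problems with billions of sparse examples are solved on many processors at once. The time to a solution is then governed by the number of steps that must be taken one after another. Mukherjee, Canini, Frongillo and Singer [17] designed BOOM for this regime by adding momentum to parallel boosting. Their main result (Theorem 3 in [17]) states that $t$ passes over the data, started at zero, give

$$\mathcal L(\mathbf w_t)-\mathcal L(\mathbf w^*)\le \frac{2}{(t+1)^2}\sum_j \kappa L_j w_j^{*2}. \tag{1}$$

Here $L_j$ bounds the curvature of the loss along feature $j$, and every example has at most $\kappa$ nonzero features. We improve both the exponent of $t$ and the dependence on $\kappa$, and the resulting algorithm remains parallel.

Several refinements of (1) are known. Fercoq and Richtárik [8] and Luo, Haffner and Paiement [14] replace $\kappa$ by weighted averages of the example sizes or by a spectral radius. Write $R=\sum_j\sqrt{L_j}\,|w_j^*|$. Acceleration with an entropic proximal function [19] avoids $\kappa$ and has error $\tilde O(R^2/t^2)$. Over a 1-norm ball, with only the coordinate curvatures bounded, this exponent is optimal for deterministic methods that evaluate one gradient per step [9]. Sampling methods [1,4,8] can use much less total work than BOOM, and on some data less than our method, but their guarantees do not improve the exponent as a function of depth.

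The closest results to ours concern functions that are smooth in the Euclidean norm and are minimized over a 1-norm ball. Ouyang [20] obtained the rate $1/t^3$ for quadratics. Loginov et al. [13] and Martínez-Rubio et al. [15] obtained it, up to logarithms, for general convex functions. After the features are normalized, the Euclidean curvature can be as large as $\kappa$, so these bounds read $\tilde O(\kappa R^2/t^3)$. They also count gradient evaluations only. The method of [13], for instance, solves polynomially many linear programs between evaluations.

Our main result, Theorem 2, is an algorithm of depth $\tilde O(t)$, with all computation included, whose error is at most

$$\min_S\Big\{\frac1{t^2}\sum_{j\notin S}\kappa L_jw_j^{*2}+\frac1{t^3}\Big(\sum_{j\in S}\sqrt{L_j}\,|w_j^*|\Big)^2\Big\}. \tag{2}$$

The empty set recovers the order of (1), and the full set gives $R^2/t^3$. If the data has $N$ nonzero entries and $S$ is restricted to features that occur in at most $c$ examples, the work is $\tilde O(tN+c\,\mathrm{poly}(\kappa,t))$. Theorem 3 shows that the exponent 3 is optimal for general convex losses. The situation differs from Euclidean geometry, where parallel gradient evaluations do not improve the exponent 2 in high dimension [7]. Our query points are unrestricted, so lower bounds for methods that must query inside a 1-norm ball do not apply.

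We combine two lines of work. The first consists of implicit accelerated steps with a search for the step length [16], confined to a region where the Hessian is stable [3]. The second is Gaussian smoothing for parallel optimization [2]. Jambulapati, Sidford and Tian [11] showed that such smoothing stabilizes the Hessian and so permits low computational depth. For the squared loss, the method of [3] can also be applied to a softmax approximation of the dual problem, but that route is unavailable for a loss known only through its gradients.

The new ingredient is a rule that decides how much to smooth each coordinate. The variances only grow, in the manner of width reduction [5]. Their growth is paid for by a second-order correction to multiplicative weights, of the kind used in [10].

Sec. 2 describes the setting, and Sec. 3 introduces the proximal function and the smoothing. Sec. 4 analyzes an abstract accelerated method. Sec. 5 implements its steps in parallel and proves the main theorem. Sec. 6 gives an example and the lower bound, and Sec. 7 concludes. Technical proofs are in the appendix.

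## 2 Problem Setting

We write $\|\cdot\|$ for the Euclidean norm and $[a]_+=\max\{a,0\}$, applied coordinatewise to vectors. The objective is

$$\mathcal L(\mathbf w)=\mathcal F(\mathbf w)+\lambda_1\|\mathbf w\|_1,\qquad \mathbf w\in\mathbb R^n,\quad\lambda_1\ge0,$$

and we assume that it has a minimizer $\mathbf w^*$. The function $\mathcal F$ is convex and twice continuously differentiable. We are given numbers $L_j>0$ and $1\le\kappa_j\le\kappa$ such that, everywhere,

$$(\nabla^2\mathcal F)_{jj}\le L_j,\qquad \nabla^2\mathcal F\preceq\operatorname{diag}(\kappa_jL_j). \tag{3}$$

The first condition always implies the second with $\kappa_j=n$.

The main case is *linear prediction*, where $\mathcal F(\mathbf w)=\sum_{i=1}^m\ell(\langle\mathbf w,\mathbf x_i\rangle,y_i)$ and $0\le\ell''\le\beta$. It includes the squared and logistic losses. By the Cauchy–Schwarz inequality, (3) holds with $L_j=\beta\sum_ix_{i,j}^2$ and $\kappa_j=\kappa=\max_i\|\mathbf x_i\|_0$. The refined constants of [8,14] can be used as well. The data has $N$ nonzero entries and no empty rows or columns. The user chooses a set $\mathcal R$ of features, which we call *rare*. It may contain all of the features.

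A *batch* is a list of points, all chosen before any answer is seen, at which $\mathcal F$ and $\nabla\mathcal F$ are evaluated. *Work* is the total number of operations, and *depth* is the length of the longest chain of dependent operations. Real arithmetic, elementary functions, evaluations of $\ell$ and $\ell'$, and Gaussian samples have unit cost. The notation $\tilde O$ hides powers of logarithms of $t$ and the problem size.

Given an integer $t\ge1$, let $s$ be the least power of two with $s\ge256\,t\ln(64\kappa s)$. Then $s=O(t\log(2\kappa t))$. Set

$$\Lambda=\ln(64\kappa s),\qquad r=\frac1{100\sqrt\Lambda}\le\frac1{200},\qquad\sigma_j=\frac1{32\kappa_j},\qquad\varepsilon=(\kappa s)^{-C},$$

where $C$ is a sufficiently large absolute constant. The letter $P$ denotes a quantity bounded by a fixed power of $\kappa s$, with an exponent that does not depend on $C$. It may change from line to line. We choose $C$ so that $P\varepsilon\le r^2/256$ for each of the finitely many occurrences of $P$ below.

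We remove the penalty by splitting each weight into two nonnegative parts. For a scale $\tau>0$ and $\mathbf z\in\mathbb R^{2n}$, let

$$w_j(\mathbf z)=\frac{\tau(z_{j+}-z_{j-})}{\sqrt{L_j}},\qquad f(\mathbf z)=\frac1{\tau^2}\Big(\mathcal F(\mathbf w(\mathbf z))+\lambda_1\tau\sum_j\frac{z_{j+}+z_{j-}}{\sqrt{L_j}}\Big).$$

Let $\mathbf u\ge0$ consist of the positive and negative parts of the numbers $\sqrt{L_j}w_j^*/\tau$. Then $\mathbf u$ minimizes $f$ over the nonnegative orthant, and for $\mathbf z\ge0$,

$$\mathcal L(\mathbf w(\mathbf z))-\mathcal L(\mathbf w^*)\le\tau^2\big(f(\mathbf z)-f(\mathbf u)\big). \tag{4}$$

When we work with $f$, the index $j$ runs over the $2n$ coordinates. Each coordinate inherits $\kappa_j$, $\sigma_j$ and set memberships from its feature. By (3),

$$(\nabla^2f)_{jj}\le1,\qquad\nabla^2f\preceq2\operatorname{diag}(\kappa_j). \tag{5}$$

We call $\tau$ *valid* if some $S\subseteq\mathcal R$ satisfies

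$$\sum_{j\in S}u_j\le\frac{s}{68\Lambda},\qquad\sum_{j\notin S}\kappa_ju_j^2\le\frac s{2^{14}}. \tag{6}$$

Optimality gives $\langle\nabla f(\mathbf u),\mathbf u\rangle=0$, and all entries of $\nabla^2f$ have absolute value at most 1. For a valid scale, Taylor's formula at $\mathbf u$ therefore gives

$$f(\mathbf 0)-f(\mathbf u)\le\Big(\sum_{j\in S}u_j\Big)^2+2\sum_{j\notin S}\kappa_ju_j^2\le s^2. \tag{7}$$

## 3 Proximal Functions and Smoothing

*A non-quadratic proximal function.* We accumulate gradients in a vector $\boldsymbol\theta\ge0$. Let $\Phi(\boldsymbol\theta)=\sum_j\Phi_j(\theta_j)$, where

$$\Phi_j(\theta)=\sigma_j(e^\theta-1-\theta)\quad(j\in\mathcal R),\qquad\Phi_j(\theta)=\sigma_j\theta^2/2\quad(j\notin\mathcal R).$$

The momentum point has coordinates $v_j=\Phi_j'(\theta_j)\ge0$, and the step sizes are $\eta_j=\Phi_j''(\theta_j)$. For a rare coordinate $\eta_j=\sigma_j+v_j$, so a large weight receives a large step size. If $\eta_j\ge2\sigma_j$, then $j$ is rare and $v_j\ge\eta_j/2$.

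We have $e^{-h}\le1-h+h^2$ for $h\ge-1$, and $\Phi_j$ is minimized at zero. Hence

$$\Phi_j([\theta_j-h]_+)\le\Phi_j(\theta_j)-v_jh+\eta_jh^2\qquad(h\ge-1). \tag{8}$$

*Smoothing.* Large steps must use the gradient at their own endpoint. To compute them quickly, we smooth $f$ along the coordinates concerned. For $T>0$ and $\boldsymbol\omega\ge0$, define

$$\phi_{\boldsymbol\omega}(\mathbf z)=T\,\mathbb E f(\mathbf z+\rho\,\Omega^{1/2}\boldsymbol\xi),\qquad\Omega=\operatorname{diag}([\omega_j-\sigma_j]_+),\qquad\rho=\frac1{4(T+1)},$$

where $\boldsymbol\xi$ is a standard Gaussian vector. Thus $\phi_{\mathbf 0}=Tf$. Each $\phi_{\boldsymbol\omega}$ is convex, and $\phi_{\boldsymbol\omega}/T$ satisfies (5).

The first part of the next lemma shows that the cost of smoothing does not involve $\kappa$. The second is a form of the averaging inequality in [12].

**Lemma 1.** *Let $T\le B\le4T+1$.*

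*(i) If $0\le\boldsymbol\omega\le\boldsymbol\omega'$, then $0\le B(\phi_{\boldsymbol\omega'}-\phi_{\boldsymbol\omega})\le\frac18\|\boldsymbol\omega'-\boldsymbol\omega\|_1$ everywhere.*

*(ii) Let $\phi=\phi_{\boldsymbol\omega}$, $\gamma\ge0$, $\mathbf z^+=(B\mathbf z+\gamma\bar{\mathbf p})/(B+\gamma)$ and $\mathbf d=\nabla\phi(\mathbf z^+)-\nabla\phi(\mathbf z)$. Then*

$$(B+\gamma)\phi(\mathbf z^+)-B\phi(\mathbf z)-\gamma\phi(\mathbf u)\le\gamma\langle\nabla\phi(\mathbf z^+),\bar{\mathbf p}-\mathbf u\rangle-\frac14\|\mathbf d\|_\infty^2-\frac18\sum_j\frac{d_j^2}{\kappa_j}.$$

## 4 Accelerated Gradient with Implicit Steps

The abstract method maintains an iterate $\mathbf z\ge0$, its weight $B$, and the vectors $\boldsymbol\theta$ and $\boldsymbol\omega$. Write $\phi=\phi_{\boldsymbol\omega}$. A round begins with an approximation $\mathbf g$ of $\nabla\phi(\mathbf z)$. If some $g_j<-r$, a greedy step along coordinate $j$ makes enough progress.

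Otherwise we move toward a target point $\mathbf p$, with a step length $\gamma\in[0,1]$. We obtain an approximate gradient $\mathbf g^+$ at the new point and subtract a vector $\mathbf h$ from $\boldsymbol\theta$. Put $q_j=\gamma g_j^+$. Each coordinate belongs to the first class below whose condition it meets.

| class | condition | $p_j$ | $h_j$ |
|---|---|---|---|
| idle | $g_j>r$ | $0$ | $0$ |
| light | $\eta_j<2\sigma_j$ | $[v_j-2\eta_jg_j]_+$ | $\gamma\min\{g_j^+,v_j/(2\eta_j)\}$ |
| explicit | $\omega_j<\eta_j$ | $v_j$ | $q_j+8q_j^2$ |
| implicit | otherwise | $v_j$ | $q_j$ |

Light coordinates take a step of the same order as in BOOM. Explicit coordinates have large step sizes but have not yet been smoothed enough. Implicit coordinates receive an additional correction that depends on $\mathbf g^+$.

Let $J$ be the set of implicit coordinates. Let $D$ be diagonal, with entries $\sqrt{\eta_j}$ on $J$ and zero elsewhere. For $\boldsymbol\delta$ supported on $J$, the new point is

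$$\mathbf z(\gamma,\boldsymbol\delta)=\mathbf z+\alpha(\mathbf p+D\boldsymbol\delta-\mathbf z),\qquad\alpha=\frac\gamma{B+\gamma}.$$

We call $(\gamma,\boldsymbol\delta,\mathbf g^+)$ an *admissible step* if

$$\|\mathbf g^+-\nabla\phi(\mathbf z(\gamma,\boldsymbol\delta))\|\le\varepsilon, \tag{9}$$

$$\|\boldsymbol\delta+2\gamma D\mathbf g^+\|\le\varepsilon,\qquad\|\boldsymbol\delta\|\le r,\qquad\|\mathbf g^+-\mathbf g\|_\infty\le r, \tag{10}$$

$$\gamma=1\quad\text{or}\quad\max\{\|\boldsymbol\delta\|,\|\mathbf g^+-\mathbf g\|_\infty\}\ge r/4. \tag{11}$$

**Algorithm 1.** Momentum with implicit steps

1. Set $\mathbf z\leftarrow\mathbf 0$.
2. For $T^2=1/s,\,2/s,\,4/s,\dots,s^2$, run a *phase*. Set $B\leftarrow T$ and $\boldsymbol\theta,\boldsymbol\omega\leftarrow\mathbf 0$. While $B<4T$, perform the following round.
   - (a) Obtain $\mathbf g$ with $\|\mathbf g-\nabla\phi(\mathbf z)\|\le\varepsilon$.
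   - (b) If some $g_j<-r$, add $r/T$ to one such $z_j$ and end the round.
   - (c) Otherwise obtain an admissible step. Add $\eta_jq_j^2$ to $\omega_j$ for every explicit $j$. Set $\mathbf z\leftarrow\mathbf z(\gamma,\boldsymbol\delta)$, $\boldsymbol\theta\leftarrow[\boldsymbol\theta-\mathbf h]_+$ and $B\leftarrow B+\gamma$.
3. Output $\mathbf z$.

A round is *full* if it reaches (c) with $\gamma=1$. All other rounds are *short*. We count short rounds with the potential

$$\Psi=B\big(\phi_{\boldsymbol\omega}(\mathbf z)-Tf(\mathbf u)\big)+\Phi(\boldsymbol\theta)+\frac78\|\boldsymbol\omega\|_1-\sum_ju_j\Big(\theta_j+16\ln\Big(1+\frac{\omega_j}{\sigma_j}\Big)\Big).$$

**Lemma 2.** *Every round keeps $\mathbf z\ge0$. A round that ends in (b) lowers $\Psi$ by at least $r^2/4$. In any other round, the change in $\Psi$ is at most*

$$\gamma\big(\phi(\mathbf u)-Tf(\mathbf u)\big)-\frac18\|\mathbf g^+-\mathbf g\|_\infty^2-\frac14\|\boldsymbol\delta\|^2+\varepsilon\|\mathbf p+D\boldsymbol\delta-\mathbf u\|+2\varepsilon^2.$$

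Summing this inequality controls the error, the total smoothing and the number of rounds together.

**Theorem 1.** *Let $\tau$ be valid. Throughout Algorithm 1, if $k$ is the number of short rounds so far in the current phase, then*

$$B\big(\phi_{\boldsymbol\omega}(\mathbf z)-Tf(\mathbf u)\big)+\frac14\Phi(\boldsymbol\theta)+\frac14\|\boldsymbol\omega\|_1+\frac{kr^2}{256}\le4s. \tag{12}$$

*Moreover, $\|\mathbf z\|,\|\mathbf p\|\le P$. The algorithm stops after $O(s\Lambda^2)$ rounds with $f(\mathbf z)-f(\mathbf u)\le1/s$.*

*Proof.* Consider a phase that starts with $T^2(f(\mathbf z)-f(\mathbf u))\le2s$. The first phase does so by (7). Initially $\Psi\le2s$ and (12) holds. We proceed by induction on the rounds. All terms on the left of (12) are nonnegative, because $\phi\ge Tf\ge Tf(\mathbf u)$ on the orthant.

We first bound the error terms of Lemma 2. Suppose that (12) holds before a round. Then $\Phi\le16s$ and $\|D\|^2\le\|\boldsymbol\omega\|_1\le16s$. Since $v_j\le\Phi_j+\sqrt{\Phi_j}$, we get $\|\mathbf v\|\le P$.

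Adding $[-\nabla\phi(\mathbf z)]_+/(2\kappa T)$ to $\mathbf z$ gives a point of the orthant. By (5) and (12),

$$\|[-\nabla\phi(\mathbf z)]_+\|^2\le4\kappa T\big(\phi(\mathbf z)-Tf(\mathbf u)\big)\le16\kappa s.$$

As $0\le p_j\le v_j+[-g_j]_+$, it follows that $\|\mathbf p\|\le P$. Also $\|\mathbf u\|\le P$ by (6). The two error terms in Lemma 2 therefore total at most $P\varepsilon\le r^2/256$.

We now sum Lemma 2 over the phase, up to and including this round. By (11), every short round gains at least $r^2/128$ before errors. There are at most $3s+1$ full rounds, so their errors total at most $s$. Since $\boldsymbol\omega$ only grows and the step lengths sum to $B-T$, Lemma 1(i) bounds the sum of the terms $\gamma(\phi(\mathbf u)-Tf(\mathbf u))$ by $\frac18\|\boldsymbol\omega\|_1$. Hence

$$B\big(\phi_{\boldsymbol\omega}(\mathbf z)-Tf(\mathbf u)\big)+\Phi+\frac34\|\boldsymbol\omega\|_1+\frac{kr^2}{256}\le3s+\sum_ju_j\Big(\theta_j+16\ln\Big(1+\frac{\omega_j}{\sigma_j}\Big)\Big). \tag{13}$$

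For $j\notin S$ we use $\Phi_j\ge\sigma_j\theta_j^2/2$ and $\ln(1+a)\le\sqrt a$. They bound the $j$th summand by

$$\frac12\Phi_j+\frac14\omega_j+\frac{257u_j^2}{\sigma_j}.$$

By (6), the last terms sum to less than $3s/4$.

For $j\in S$ we use $\Phi_j\ge\sigma_j(e^{\theta_j}/2-1)$. Put $Z=\Phi+\|\boldsymbol\omega\|_1$. Both $\theta_j$ and $\ln(1+\omega_j/\sigma_j)$ are at most $\ln(2+64\kappa Z)\le\Lambda+Z/s$. By (6), these summands total at most

$$17\cdot\frac{s}{68\Lambda}\Big(\Lambda+\frac Zs\Big)\le\frac s4+\frac Z4.$$

Substituting both estimates into (13) proves (12) after the round.

The phase thus has at most $1024s/r^2+3s+1=O(s\Lambda)$ rounds. At its end $B\ge4T$, so (12) gives $f(\mathbf z)-f(\mathbf u)\le s/T^2$. This is the starting condition for the next phase, and for $T=s$ it is the claimed error. There are $O(\Lambda)$ phases.

Finally, each round either averages $\mathbf z$ with a point of norm at most $P$ or moves it by $r/T\le\sqrt s$. Hence $\|\mathbf z\|\le P$ throughout. $\square$

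## 5 A Parallel Implementation

It remains to find admissible steps in small depth. The first condition in (10) asks for an approximate root of

$$G_\gamma(\boldsymbol\delta)=\boldsymbol\delta+2\gamma D\nabla\phi(\mathbf z(\gamma,\boldsymbol\delta)),$$

which we regard as a map on $\mathbb R^J$. Its Jacobian is

$$H_\gamma(\boldsymbol\delta)=I+2\gamma\alpha D\nabla^2\phi(\mathbf z(\gamma,\boldsymbol\delta))D.$$

An implicit coordinate has $\Omega_{jj}\ge\eta_j/2$. A correction with $\|\boldsymbol\delta\|\le r$ is therefore small compared with the Gaussian perturbation, and the Jacobian is nearly constant. The next lemma adapts the stability principle of [11] to our smoothing.

**Lemma 3.** *Suppose that $\|\boldsymbol\omega\|_1\le16s$. Then $I\preceq H_\gamma(\boldsymbol\delta)\preceq(1+32s)I$ for all $\boldsymbol\delta$. If $\|\boldsymbol\delta\|\le r$, then*

$$\tfrac34H_\gamma(\mathbf 0)\preceq H_\gamma(\boldsymbol\delta)\preceq\tfrac54H_\gamma(\mathbf 0).$$

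We estimate derivatives of $\phi$ by sampling. Only a few rare coordinates are perturbed, so most examples are unaffected.

**Lemma 4.** *Suppose that $\|\boldsymbol\omega\|_1\le16s$. One batch of $K+1$ points gives an estimate of $\nabla\phi$ at a given point, or of $H_\gamma(\mathbf 0)$, with mean squared Euclidean or Frobenius error at most $P/K$. For linear prediction, if each rare feature occurs in at most $c$ examples, this takes work $O(N+cKP)$ and depth $O(\log(2NK))$.*

Call an estimate *accurate* if its error is at most $\varepsilon^2$. For a fixed $\gamma$ we run a projected Newton iteration, and we choose $\gamma$ by bisection.

**Lemma 5.** *Suppose that the bounds of Theorem 1 hold on reaching line (c). Then $O(\Lambda^2)$ successive accurate estimates suffice to compute an admissible step. The other operations are $O(\Lambda^2)$ vector operations in $\mathbb R^{2n}$ and $O(\Lambda^3)$ matrix operations, including inversions, of order at most $512\kappa s$.*

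The scale $\tau$ is unknown, so we try a short list of scales at once.

**Algorithm 2.** Parallel boosting with implicit momentum

1. Compute $\mu=\max_j[\,|\nabla\mathcal F(\mathbf 0)_j|-\lambda_1]_+/\sqrt{L_j}$. If $\mu=0$, output $\mathbf 0$.
2. In parallel, for $\tau=2^i\mu/(2s)$ with $0\le i\le\lceil\log_2(4ns^3)\rceil$, run Algorithm 1 using Lemmas 4 and 5. All sample sizes and inner iteration counts are fixed in advance.
3. Abandon a run if $\|\boldsymbol\omega\|_1>16s$, if a phase has more than $1024s/r^2$ short rounds, or if a matrix to be inverted is singular.
4. Among $\mathbf 0$ and the points $\mathbf w(\mathbf z)$ from completed runs, output the one with the least $\mathcal L$.

We can now state the main result.

**Theorem 2.** *Assume (3). For every $t\ge1$, with probability at least $3/4$, the output $\hat{\mathbf w}$ of Algorithm 2 satisfies*

$$\mathcal L(\hat{\mathbf w})-\mathcal L(\mathbf w^*)\le\min_{S\subseteq\mathcal R}\Big\{\frac1{t^2}\sum_{j\notin S}\kappa_jL_jw_j^{*2}+\frac1{t^3}\Big(\sum_{j\in S}\sqrt{L_j}\,|w_j^*|\Big)^2\Big\}.$$

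*The algorithm uses $O(t\log^5(2\kappa t))$ batches, each of $\mathrm{poly}(\kappa,t)\log(2n)$ points. For linear prediction, if each feature of $\mathcal R$ occurs in at most $c$ examples, its depth is $\tilde O(t)$ and its work is $\tilde O(tN+c\,\mathrm{poly}(\kappa,t))$.*

*Proof.* If $\mu=0$, then $\mathbf 0$ is optimal, so assume $\mu>0$. Fix a minimizing set $S$ and put

$$V=\sum_{j\notin S}\kappa_jL_jw_j^{*2},\qquad R_S=\sum_{j\in S}\sqrt{L_j}|w_j^*|,\qquad\tau_*^2=\max\Big\{\frac{2^{14}V}s,\Big(\frac{68\Lambda R_S}s\Big)^2\Big\}.$$

Every $\tau\ge\tau_*$ is valid. Since $s\ge256t\Lambda$, we have $4\tau_*^2/s\le V/t^2+R_S^2/t^3$. It suffices to reach error $4\tau_*^2/s$.

A step along one coordinate gives the first inequality below, and convexity gives the second:

$$\mu^2/2\le\mathcal L(\mathbf 0)-\mathcal L(\mathbf w^*)\le\mu R.$$

By (7) at scale $\tau_*$, the first inequality implies $\tau_*\ge\mu/(2s)$. By (6), $R\le\tau_*(s+\sqrt{ns})\le2ns\tau_*$. If $\tau_*\ge2ns^2\mu$, the point $\mathbf 0$ therefore already has error at most $\tau_*^2/s$. Otherwise some run uses a scale $\tau\in[\tau_*,2\tau_*]$.

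Any run requests $O(s\Lambda^4)$ estimates. By Lemma 4 and Markov's inequality, each is inaccurate with conditional probability at most $P/(K\varepsilon^4)$. With $K=\mathrm{poly}(\kappa,t)$, all estimates in the run just identified are accurate with probability at least $3/4$. On this event Lemma 5 and Theorem 1 apply round by round, and the run is not abandoned. By (4), its error is at most $\tau^2/s\le4\tau_*^2/s$.

There are $O(\log(ns))$ simultaneous runs, each with $O(s\Lambda^4)=O(t\log^5(2\kappa t))$ estimates. Vector operations take linear work and logarithmic depth. A matrix of order $d$ can be inverted with $\mathrm{poly}(d)$ work and $O(\log^2(2d))$ depth [6]. Lemmas 4 and 5 now give the stated costs. $\square$

Running $k$ independent copies in parallel and keeping the best output lowers the failure probability to $4^{-k}$.

## 6 An Example and a Lower Bound

Consider least squares on binary data with exactly $\kappa$ ones in each example. Then $\mathbf 1^\top\nabla^2\mathcal F\,\mathbf 1=m\kappa^2=\kappa\sum_jL_j$. The normalized Euclidean curvature is therefore exactly $\kappa$, and the constants of [8,14] also equal $\kappa$.

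Suppose that $\mathbf w^*$ has a bounded number of nonzero weights, all on rare features and each with $L_jw_j^{*2}=1$. Up to logarithms, BOOM guarantees error $\kappa/t^2$, entropic acceleration $1/t^2$, and the methods of [13,15,20] $\kappa/t^3$. Theorem 2 gives $1/t^3$. This improves on the best of those guarantees by a factor $\min\{t,\kappa\}$.

For a general convex function with bounded coordinate curvatures, take $\kappa_j=n$ and let $\mathcal R$ contain all features. Theorem 2 then gives error $R^2/t^3$ with $O(t\log^5(2nt))$ batches of polynomial size. This is optimal up to logarithms. The proof uses the hidden-direction construction of Nemirovski [18] with a radial term as in [2,7], scaled to keep each coordinate curvature small.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $t,K\ge1$ and $n\ge C_0t^3\log(2Kt)$. For every randomized method that uses $t$ batches of $K$ points, there is a convex $\mathcal F$ satisfying (3) with $\kappa_j=n$ such that, for $\lambda_1=0$ and with probability at least $3/4$,*

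$$\mathcal L(\hat{\mathbf w})-\mathcal L(\mathbf w^*)\ge\frac{c_0R^2}{t^3\log(2Kt)}>0.$$

In high dimension, then, the number of polynomial-size batches needed for accuracy $\epsilon$ is $(R^2/\epsilon)^{1/3}$, up to logarithmic factors.

## 7 Conclusions

The authors of [17] suggested that non-quadratic proximal functions might extend their framework. Combined with implicit steps and selective smoothing, such a function raises the convergence exponent from 2 to 3 in the 1-norm of the solution and removes the factor $\kappa$ from that term.

The result is a complexity bound. Its constants, logarithmic factors and polynomial sampling cost are large, and we have run no experiments. Our lower bound concerns general convex functions, so a faster parallel rate for sparse linear prediction remains possible.

## Appendix

**Proof of Lemma 1.** For (i), passing from $\boldsymbol\omega$ to $\boldsymbol\omega'$ adds to coordinate $j$ an independent centered Gaussian of variance at most $\rho^2(\omega_j'-\omega_j)$. Add these variables one at a time. By Jensen's inequality, no addition lowers the function. By (5), each raises it by at most $T/2$ times the variance. The claim follows from $BT\rho^2/2\le1/8$.

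For (ii), let

$$\Delta(\mathbf y)=\phi(\mathbf y)-\phi(\mathbf z^+)-\langle\nabla\phi(\mathbf z^+),\mathbf y-\mathbf z^+\rangle\ge0.$$

The left side of the claim equals

$$\gamma\langle\nabla\phi(\mathbf z^+),\bar{\mathbf p}-\mathbf u\rangle-B\Delta(\mathbf z)-\gamma\Delta(\mathbf u).$$

We have $\nabla\Delta(\mathbf z)=-\mathbf d$. By (5), adding $d_j/T$ to one coordinate of $\mathbf z$ lowers $\Delta$ by at least $d_j^2/(2T)$. Adding $d_j/(2T\kappa_j)$ to every coordinate lowers it by at least $\sum_jd_j^2/(4T\kappa_j)$. Since $\Delta\ge0$, both amounts are lower bounds on $\Delta(\mathbf z)$. Average the two bounds and use $B\ge T$. $\square$

**Proof of Lemma 2.** The greedy step preserves $\mathbf z\ge0$. It changes $\phi$ by at most $(-r+\varepsilon)r/T+r^2/(2T)\le-r^2/(4T)$. Since $B\ge T$, this proves the claim for (b).

Consider (c), and write $\bar{\mathbf p}=\mathbf p+D\boldsymbol\delta$ and $\mathbf z^+=\mathbf z(\gamma,\boldsymbol\delta)$. By (10), idle coordinates have $g_j^+>0$, and all others have $|g_j^+|\le2r$. In particular, $h_j\ge-1$ for all $j$. For $j\in J$ we have $\eta_j\ge1/(16\kappa)$, so

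$$\bar p_j\ge\eta_j/2-4r\eta_j-\varepsilon\sqrt{\eta_j}\ge0.$$

The other coordinates of $\bar{\mathbf p}$ are nonnegative by definition. Hence $\mathbf z^+\ge0$.

The vector $\mathbf g^+-\mathbf g$ is within $2\varepsilon$ of the vector $\mathbf d$ in Lemma 1(ii). We apply that lemma with (9) and the inequality $a^2\ge b^2/2-(a-b)^2$. With $\phi$ held fixed, the change in $B(\phi(\mathbf z)-Tf(\mathbf u))$ is at most

$$\gamma\big(\phi(\mathbf u)-Tf(\mathbf u)\big)+\langle\mathbf q,\bar{\mathbf p}-\mathbf u\rangle-\frac18\|\mathbf g^+-\mathbf g\|_\infty^2-\sum_j2\sigma_j(g_j^+-g_j)^2+\varepsilon\|\bar{\mathbf p}-\mathbf u\|+\frac32\varepsilon^2. \tag{14}$$

Add to $\langle\mathbf q,\bar{\mathbf p}-\mathbf u\rangle$ the change in $\Phi(\boldsymbol\theta)-\langle\boldsymbol\theta,\mathbf u\rangle$. By (8) and $\mathbf u\ge0$, the result is at most $\sum_je_j$, where

$$e_j=q_j\bar p_j-v_jh_j+\eta_jh_j^2+(h_j-q_j)u_j.$$

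We bound $e_j$ in each class.

*Idle.* Here $e_j=-q_ju_j\le0$.

*Light.* Let $\chi(a)=\min_{p\ge0}\{ap+(p-v_j)^2/(4\eta_j)\}$. Direct minimization gives $\chi(a)=v_jb-\eta_jb^2$ with $b=\min\{a,v_j/(2\eta_j)\}$. The derivative $\chi'(a)=[v_j-2\eta_ja]_+$ is $2\eta_j$-Lipschitz. Also $\chi'(g_j)=p_j$ and $\chi(g_j)\ge g_jp_j$. It follows that

$$\chi(g_j^+)\ge g_j^+p_j-\eta_j(g_j^+-g_j)^2.$$

Since $h_j\le q_j$ and $\gamma^2\le\gamma$,

$$e_j\le\gamma\big(g_j^+p_j-\chi(g_j^+)\big)\le2\sigma_j(g_j^+-g_j)^2.$$

This is canceled by the negative sum in (14).

*Implicit.* Here $e_j=\sqrt{\eta_j}\,q_j\delta_j+\eta_jq_j^2$. By (10),

$$\sum_{j\in J}e_j=\frac14\big(\|\boldsymbol\delta+2D\mathbf q\|^2-\|\boldsymbol\delta\|^2\big)\le\frac14\big(\varepsilon^2-\|\boldsymbol\delta\|^2\big).$$

*Explicit.* Using $v_j\ge\eta_j/2$ and $|q_j|\le1/100$, we get

$$e_j=-8v_jq_j^2+\eta_jq_j^2(1+8q_j)^2+8u_jq_j^2\le-\eta_jq_j^2+8u_jq_j^2.$$

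The new value of $\omega_j$ is $\omega_j^+=\omega_j+\eta_jq_j^2$. Since $\omega_j+\sigma_j\le\frac32\eta_j$,

$$\ln\frac{\omega_j^++\sigma_j}{\omega_j+\sigma_j}\ge\ln\Big(1+\frac23q_j^2\Big)\ge\frac12q_j^2.$$

The change in the logarithmic term of $\Psi$ therefore cancels $8u_jq_j^2$.

The remaining terms $-\eta_jq_j^2$ sum to $-\|\boldsymbol\omega^+-\boldsymbol\omega\|_1$. Seven eighths of this amount cancel the change in $\frac78\|\boldsymbol\omega\|_1$. By Lemma 1(i), the last eighth pays for replacing $\phi_{\boldsymbol\omega}$ with $\phi_{\boldsymbol\omega^+}$. Collecting terms proves the lemma. $\square$

**Proof of Lemma 3.** Put $\mathbf y=\mathbf z(\gamma,\mathbf 0)$ and

$$A(\boldsymbol\xi)=2\gamma\alpha T\,D\nabla^2f(\mathbf y+\rho\,\Omega^{1/2}\boldsymbol\xi)D.$$

This matrix is positive semidefinite. Since $\alpha\le1/(T+1)=4\rho$, its trace is at most $2\sum_{j\in J}\eta_j\le32s$. The same holds at every center, which proves the first claim.

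Now let $\|\boldsymbol\delta\|\le r$, and write $\alpha D\boldsymbol\delta=\rho\,\Omega^{1/2}\boldsymbol\zeta$ with $\boldsymbol\zeta$ supported on $J$. Since $\Omega_{jj}\ge\eta_j/2$ on $J$, we have $\|\boldsymbol\zeta\|\le4\sqrt2\,r\le6r$. Shifting the Gaussian density gives

$$H_\gamma(\boldsymbol\delta)=I+\mathbb E[YA(\boldsymbol\xi)],\qquad Y=\exp\big(\langle\boldsymbol\zeta,\boldsymbol\xi\rangle-\|\boldsymbol\zeta\|^2/2\big).$$

If $|\langle\boldsymbol\zeta,\boldsymbol\xi\rangle|\le1/6$, then $|Y-1|\le1/4$. The complementary event has probability at most

$$2e^{-1/(2592r^2)}\le2e^{-3\Lambda}\le(128s)^{-2}.$$

Moreover, $\mathbb E(Y-1)^2=e^{\|\boldsymbol\zeta\|^2}-1\le1$. By the Cauchy–Schwarz inequality,

$$\pm\big(H_\gamma(\boldsymbol\delta)-H_\gamma(\mathbf 0)\big)\preceq\mathbb E[\,|Y-1|A\,]\preceq\frac14\mathbb EA+\frac{32s}{128s}I=\frac14H_\gamma(\mathbf 0).\qquad\square$$

**Proof of Lemma 4.** The perturbed coordinates form the set $U=\{j:\omega_j>\sigma_j\}$. They are all rare, $J\subseteq U$, and $|U|\le512\kappa s$. At a point $\mathbf y$, put

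$$\mathbf b(\boldsymbol\xi)=T\big(\nabla f(\mathbf y+\rho\,\Omega^{1/2}\boldsymbol\xi)-\nabla f(\mathbf y)\big).$$

By (5), $\|\mathbf b\|\le2\kappa T\rho\|\Omega^{1/2}\boldsymbol\xi\|\le P\|\boldsymbol\xi_U\|$. We have $\nabla\phi(\mathbf y)=T\nabla f(\mathbf y)+\mathbb E\mathbf b$. For $\mathbf y=\mathbf z(\gamma,\mathbf 0)$, Gaussian integration by parts gives

$$H_\gamma(\mathbf 0)=I+\frac{2\gamma\alpha}\rho D\,\mathbb E[\mathbf b\boldsymbol\xi^\top]\,\Omega^{-1/2}D,$$

with all vectors and matrices restricted to $J$. Here $\alpha/\rho\le4$, $\|D\|\le4\sqrt s$ and $\|\Omega^{-1/2}D\|\le\sqrt2$.

Both single-sample estimators thus have variance at most $P$. Averaging $K$ samples gives the error bound. We symmetrize the matrix estimate, which cannot increase its error.

For linear prediction, compute the unperturbed predictions once. Each sample changes at most $c|U|$ of them. These changes, the vector $\mathbf b_J$ and the product $\mathbf b_J\boldsymbol\xi_J^\top$ cost $O(c|U|+|U|^2)$ per sample. For the full gradient, first average the values of $\ell'$ for each example and then multiply once by the transposed data matrix. All of these steps are parallel sums. $\square$

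**Proof of Lemma 5.** By Lemma 3, $G_\gamma$ is the gradient of a 1-strongly convex function. It has a unique root $\boldsymbol\delta_\gamma$, and

$$\|\boldsymbol\delta-\boldsymbol\delta_\gamma\|\le\|G_\gamma(\boldsymbol\delta)\|. \tag{15}$$

We have $\|\mathbf z\|,\|\mathbf p\|,\|D\|,1/B\le P$ and $\|\mathbf g_J\|\le r\sqrt{|J|}$. Also $\nabla\phi$ is $2\kappa s$-Lipschitz. Hence, on $0\le\gamma\le1$ and $\|\boldsymbol\delta\|\le r$, we have $\|G_\gamma(\boldsymbol\delta)\|\le P$. On the same set, both $G_\gamma(\boldsymbol\delta)$ and $\nabla\phi(\mathbf z(\gamma,\boldsymbol\delta))$ are $P$-Lipschitz in $(\gamma,\boldsymbol\delta)$.

*A trial at a fixed $\gamma$.* Let $\hat H$ be an accurate estimate of $H_\gamma(\mathbf 0)$. Then $\frac78H_\gamma(\mathbf 0)\preceq\hat H\preceq\frac98H_\gamma(\mathbf 0)$. By Lemma 3,

$$\tfrac23\hat H\preceq H_\gamma(\boldsymbol\delta)\preceq\tfrac{10}7\hat H\qquad(\|\boldsymbol\delta\|\le r).$$

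Let $\Pi$ be the projection, in the $\hat H$-norm, onto the Euclidean ball of radius $r$. Integrating the Jacobian along segments shows that

$$\boldsymbol\delta\mapsto\Pi\big(\boldsymbol\delta-\hat H^{-1}G_\gamma(\boldsymbol\delta)\big)$$

contracts distances on this ball by a factor $3/7$ in the $\hat H$-norm. If $\|\boldsymbol\delta_\gamma\|\le r$, its fixed point is $\boldsymbol\delta_\gamma$.

The projection of a point $\mathbf a$ is $(\hat H+\nu I)^{-1}\hat H\mathbf a$, where $\nu\ge0$ is the least value for which this vector has norm at most $r$. The norm is nonincreasing in $\nu$. For the points that occur here, $\nu\le P$ and the vector is $P$-Lipschitz in $\nu$. Thus $O(\Lambda)$ bisection steps give a point of the ball within $\varepsilon^2$ of the projection.

Apply the map $O(\Lambda)$ times from zero, using accurate gradient estimates and these approximate projections. Let $\boldsymbol\delta$ be the result, and let $\mathbf g^+$ be an accurate gradient estimate at $\mathbf z(\gamma,\boldsymbol\delta)$. Then (9) holds. We *accept* $\gamma$ if (10) holds, which can be checked directly.

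If $\|\boldsymbol\delta_\gamma\|\le r$, contraction gives $\|\boldsymbol\delta-\boldsymbol\delta_\gamma\|\le P\varepsilon^2$. Since $P\varepsilon^2\le\varepsilon$, the trial is accepted whenever

$$\|\boldsymbol\delta_\gamma\|\le r\quad\text{and}\quad\|\nabla\phi(\mathbf z(\gamma,\boldsymbol\delta_\gamma))-\mathbf g\|_\infty\le r/2. \tag{16}$$

*The search.* If $\gamma=1$ is accepted, we are done. Otherwise regard $\gamma=0$ as accepted, with $\boldsymbol\delta=\mathbf 0$ and $\mathbf g^+=\mathbf g$. Bisect $[0,1]$, keeping an accepted left endpoint $\gamma$ and a rejected right endpoint $\gamma'$, until $\gamma'-\gamma\le\varepsilon$. This takes $O(\Lambda)$ trials. Return the step stored for $\gamma$.

Suppose that this step violates (11). By (9), (10) and the Lipschitz bound, $\|G_{\gamma'}(\boldsymbol\delta)\|\le P\varepsilon$. By (15), $\|\boldsymbol\delta_{\gamma'}-\boldsymbol\delta\|\le P\varepsilon$. Both quantities in (16), evaluated at $\gamma'$, are then at most $r/4+P\varepsilon\le r/2$. So $\gamma'$ would have been accepted, a contradiction. $\square$

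**Proof of Theorem 3.** Put $M=t+1$ and $\Gamma^2=18\ln(16KM^2)$. Choose $C_0$ so that $n\ge5000\Gamma^2M^3$.

*Construction.* Draw $\mathbf a_1,\dots,\mathbf a_M$ independently and uniformly from $\{-1,1\}^n$. Let $\zeta_0,\dots,\zeta_M$ be independent variables with a smooth symmetric density that is supported on $[-1,1]$ and bounded by 1. With expectations over the $\zeta_i$ only, define

$$Q(\mathbf w)=\sqrt{1+\Gamma^2\|\mathbf w\|^2},\qquad W=10M(Q-2),$$

$$\mathcal G_k(\mathbf w)=\mathbb E\max_{1\le i\le k}\big(\langle\mathbf a_i,\mathbf w\rangle-5i+\zeta_i\big),\qquad\mathcal F_k=\mathbb E\max\{\mathcal G_k+M\zeta_0,\,W\}.$$

Let $\mathcal G=\mathcal G_M$ and $\mathcal F=\mathcal F_M$. These functions are smooth and convex, and $\mathcal F\ge\max\{\mathcal G,W\}$. In particular, $\mathcal F$ has a minimizer.

*Curvature.* The $i$th partial derivative of $\mathbf y\mapsto\mathbb E\max_i(y_i+\zeta_i)$ is the probability that $i$ attains the maximum. It is 1-Lipschitz in $y_i$ and nonincreasing in the other variables, and these probabilities sum to 1. The Hessian is therefore diagonally dominant and has norm at most 2. It follows that $|\partial_j\mathcal G|\le1$ and $\partial_j^2\mathcal G\le2M$.

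Also $|\partial_jW|\le10M\Gamma$ and $\partial_j^2W\le10M\Gamma^2$. Write $\mathcal F=W+M\psi((\mathcal G-W)/M)$, where $\psi(a)=\mathbb E[a+\zeta_0]_+$. Both $\psi'$ and $\psi''$ lie in $[0,1]$, so

$$\partial_j^2\mathcal F\le10M\Gamma^2+2M+(1+10M\Gamma)^2/M\le133M\Gamma^2=:L_j.$$

*The optimum.* By Hoeffding's inequality, with probability at least $7/8$ we have $|\langle\mathbf a_i,\mathbf a_l\rangle|\le n/(2M)$ for all $i\ne l$. On this event the point $\bar{\mathbf w}=-(24M/n)\sum_i\mathbf a_i$ satisfies $\langle\mathbf a_i,\bar{\mathbf w}\rangle\le-12M$ for all $i$, and $\|\bar{\mathbf w}\|^2\le864M^3/n$.

Thus $Q(\bar{\mathbf w})\le1.1$ and $\mathcal G(\bar{\mathbf w})\le W(\bar{\mathbf w})-M$. This gives $\mathcal F(\bar{\mathbf w})=W(\bar{\mathbf w})\le-9M$. Since $\mathcal F\ge W$, every minimizer has $\|\mathbf w^*\|\le\|\bar{\mathbf w}\|$. Therefore

$$R^2\le133M\Gamma^2\cdot n\|\bar{\mathbf w}\|^2\le133\cdot864\,\Gamma^2M^4. \tag{17}$$

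Also $R>0$, because $\mathcal F(\mathbf 0)\ge-5$.

*One direction per batch.* Run the method while answering batch $k$ according to $\mathcal F_k$, and regard its output as a query in batch $M$. The queries of batch $k$ are independent of $\mathbf a_k,\dots,\mathbf a_M$. By Hoeffding's inequality and a union bound, with probability at least $1-2KM^2e^{-\Gamma^2/18}=7/8$, every query $\mathbf w$ of every batch $k$ satisfies

$$|\langle\mathbf a_i,\mathbf w\rangle|\le\Gamma\|\mathbf w\|/3\le Q(\mathbf w)/3\qquad(i\ge k).$$

On this event we claim that $\mathcal F=\mathcal F_k$ near each such query. There are three cases.

- If $Q\le3$, term $k$ of the inner maximum is at least $-5k-2$, and all later terms are at most $-5k-3$. The later terms never attain the maximum.
- If $Q>3$ and $\langle\mathbf a_i,\mathbf w\rangle-5i\ge Q/3$ for some $i\le k$, the later terms are at most $Q/3-9$. Again they never attain the maximum.
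- Otherwise $\mathcal G,\mathcal G_k\le Q/3+1<W-M$, so both $\mathcal F$ and $\mathcal F_k$ equal $W$.

In each case the comparison is strict, so it persists in a neighborhood. The simulated run therefore coincides with the run on $\mathcal F$.

At the output, either $Q>3$ and $\mathcal F\ge W>0$, or $Q\le3$ and $\mathcal F\ge\langle\mathbf a_M,\hat{\mathbf w}\rangle-5M\ge-6M$. With probability at least $3/4$, then, (17) holds and the error is at least $3M$. By averaging, some fixed choice of the vectors $\mathbf a_i$ has this property over the randomness of the method alone. Finally, (17) gives $3M\ge c_0R^2/(t^3\log(2Kt))$. $\square$
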